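# Weighted Validation Simplifies the Proof of Nearly Uniform Compression Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Bax's nearly uniform error bound for support vector machines (SVMs) and other compression-based classifiers. Weighting each successful validation by the reciprocal of its probability reduces the bound to one use of Markov's inequality. The proof keeps the original constants and covers a data-dependent number of retained examples, a case that the original argument does not justify. It also yields Campi and Garatti's compression bound.

**Keywords:** sample compression, error bound, nearly uniform validation, e-value

## 1. Introduction

Compression-based bounds, due to Littlestone and Warmuth (1986), limit the error of a classifier in terms of the number r of training examples needed to represent it. Bax (2008) improved these bounds for methods such as SVM training, in which every superset of those r examples represents the same classifier. His main result, Theorem 7, is the subject of this paper.

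Bax's proof fixes an error threshold, counts misvalidated classifiers, and takes a union bound over subset sizes. It treats r as a constant, although the theorem uses the value of r found in the data. A second union bound, over r, repairs the argument but weakens the result. Hanneke and Kontorovich (2021) pay such a price when they extend the related bound of Bousquet et al. (2020) to data-dependent r.

Work on scenario optimization avoids this price. Campi and Garatti (2023) prove a bound at the observed r by infinite-dimensional duality. Paccagnan and Tirlea (2026) replace duality by inequalities on a triangular array of probabilities, and Calafiore (2027) restates their argument with general weights on the subset sizes. This is the simplest earlier route we know to bounds of this strength. These papers assume that the selected examples, and not only the classifier, are preserved when other examples are deleted. Bax's theorem makes no such assumption.

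The proof given here uses one random variable. It has expectation at most one, and its definition involves neither r nor an error threshold. A small retained set for a classifier with large error forces the variable to be large, which is unlikely.

The ingredients have precedents. Counting supersets and applying Markov's inequality are Bax's ideas. Nonnegative variables with expectation at most one are called e-values, and averaging them is standard (Vovk and Wang, 2021). The reciprocal of the probability of an observed error count appears in the PAC-Bayes proofs of Langford (2005) and, for sample compression, Laviolette and Marchand (2007). Our weight is the zero-error case of theirs. The contribution is to combine this weight with the superset count. The bounds themselves are not new.

Section 2 fixes the setting. Section 3 defines the weight of a validation. Section 4 proves Bax's theorem. Section 5 derives related bounds and compares proofs. Section 6 suggests further work. The whole proof is in Sections 3 and 4.2.

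## 2. Setting, Notation, and Goal

The data are a sequence C of m independent examples $Z_i=(X_i,Y_i)$ with common distribution D. A classifier g has error

$$E_D(g)=P_D[g(X)\neq Y].$$

A scheme chosen in advance assigns to each $Q\subseteq\{1,\dots,m\}$ a classifier $g(Q)$ computed from the examples indexed by Q. We assume only that its prediction is a measurable function of those examples and the input. In particular, the scheme may use the order of the examples, and D may have atoms.

Say that Q *passes* if $g(Q)$ makes no mistake on the $m-|Q|$ examples outside Q. Call R a *retained set* for a classifier $g^*$ if

- $g(Q)=g^*$ whenever $R\subseteq Q\subseteq\{1,\dots,m\}$, and
- $g^*$ makes no mistake on the examples outside R.

Thus every superset of a retained set passes. The motivating case is the set of support vectors of an SVM. Bax also requires R to have minimum size, which we will not need.

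For $0\le r\le q<m$, let

$$\varepsilon(m,r,q,\delta)=1-\left(\delta\binom{m-r}{q-r}\binom{m}{q}^{-1}\right)^{\frac{1}{m-q}}.$$

The goal is to bound $E_D(g^*)$ by this function, with r and q chosen after seeing C. When $q=m$, nothing is left for validation, and we give $\varepsilon$ the trivial value one. A minimum over no candidates is also one. We use the conventions $0^0=1$ and $1/0=\infty$.

## 3. Weighted Validation of a Consistent Classifier

Let

$$p(Q)=\bigl(1-E_D(g(Q))\bigr)^{m-|Q|},$$

and define the *weight* of Q:

$$s(Q)=\begin{cases}1/p(Q)&\text{if } Q \text{ passes,}\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 1** *For each fixed Q,* $\;\mathbb{E}[s(Q)]\le 1$.

**Proof** Condition on the examples indexed by Q. This fixes $g(Q)$ and $p(Q)$. The other examples are still independent draws from D, so Q passes with probability $p(Q)$. Hence the conditional expectation of $s(Q)$ is one if $p(Q)>0$. If $p(Q)=0$, then Q almost surely fails to pass, and the conditional expectation is zero. ■

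## 4. Sample Compression and Weighted Validation

Section 4.1 recalls the original argument, for comparison only. Section 4.2 gives the new one.

### 4.1 Review of the Counting Argument

Fix q and $\varepsilon$. Call a size-q set misvalidated if it passes and its classifier has error at least $\varepsilon$. Each set is misvalidated with probability at most $(1-\varepsilon)^{m-q}$. So, for a constant k, the probability of k or more misvalidations is at most

$$\frac1k\binom mq(1-\varepsilon)^{m-q}.$$

Bax substitutes $k=\binom{m-r}{q-r}$ and $\varepsilon=\varepsilon(m,r,q,\delta/w)$, and then sums over w candidates for q. Both substitutions are valid for constant r. When r is the size of the observed retained set, k and $\varepsilon$ are random, and the displayed bound no longer applies as proved.

### 4.2 The Nearly Uniform Bound

The next theorem is Theorem 7 of Bax (2008), stated for all retained sets at once.

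**Theorem 2** *Fix $\delta\in(0,1)$ and a set $W\subseteq\{0,\dots,m\}$ of size $w\ge1$. With probability at least $1-\delta$ over C, every classifier $g^*$ and every retained set R for it satisfy*

$$E_D(g^*)\le\min_{q\in W,\ q\ge r}\varepsilon\!\left(m,r,q,\frac{\delta}{w}\right),\qquad\text{where } r=|R|.$$

**Proof** Average the weights:

$$S=\frac1w\sum_{q\in W}\binom mq^{-1}\sum_{|Q|=q}s(Q).\tag{1}$$

Theorem 1 gives $\mathbb{E}[S]\le1$. By Markov's inequality, $S<1/\delta$ with probability at least $1-\delta$.

Take any sample, any retained set R for $g^*$, and any $q\in W$ with $q\ge r$. There are $\binom{m-r}{q-r}$ supersets of R of size q. Each passes and represents $g^*$. Keeping only their terms in (1),

$$S\ \ge\ \frac1w\binom mq^{-1}\binom{m-r}{q-r}\frac{1}{\bigl(1-E_D(g^*)\bigr)^{m-q}}.\tag{2}$$

So $S<1/\delta$ implies

$$\bigl(1-E_D(g^*)\bigr)^{m-q}>\frac\delta w\binom{m-r}{q-r}\binom mq^{-1}.$$

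For $q<m$, taking roots gives $E_D(g^*)<\varepsilon(m,r,q,\delta/w)$. For $q=m$, the bound is trivial. ■

The event $S<1/\delta$ is the same for every R and q. This is why both may be selected from the data.

## 5. Analysis

This section recovers the bound for constant r and shows why the weights matter. It then derives Campi and Garatti's bound, which allows a direct comparison with the recent proofs.

### 5.1 The Bound for Fixed r and ε

Theorem 6 of Bax (2008) bounds a probability by an expression in r, so r must be read there as a constant. That statement also follows from (2).

**Theorem 3** *Fix $0\le r\le q\le m$ and $\varepsilon\in[0,1]$. The probability that some classifier with error at least $\varepsilon$ has a retained set of size at most r is at most*

$$b=\binom{m-r}{q-r}^{-1}\binom mq(1-\varepsilon)^{m-q}.$$

**Proof** Let $\varepsilon<1$ and $W=\{q\}$. A superset of a retained set is retained, so on the event in question there is one of size exactly r. Then (2) gives $S\ge1/b$, which has probability at most b by Markov's inequality. Letting $\varepsilon$ increase to one gives the remaining case. ■

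### 5.2 Why Tail Bounds Alone Do Not Suffice

Let $u(Q)=p(Q)$ if Q passes, and $u(Q)=1$ otherwise. The only probabilistic input to the counting argument is the tail bound $P[u(Q)\le t]\le t$. That input cannot justify choosing k from the data, as is known in multiple testing (Hommel, 1983).

For example, take $m=2$ and $W=\{1\}$, and write $u_i=u(\{i\})$. Then $r=1$ gives $k=1$, and $r=0$ gives $k=2$. The counting argument needs probability at most $\delta$ for the event

$$\min(u_1,u_2)\le\delta/2\quad\text{or}\quad\max(u_1,u_2)\le\delta.$$

For $\delta\le2/3$, let $(u_1,u_2)$ take each of the values $(\delta/2,1)$, $(1,\delta/2)$, and $(\delta,\delta)$ with probability $\delta/2$, and the value $(1,1)$ otherwise. Both tail bounds hold, yet the event has probability $3\delta/2$.

Actual validations cannot have this distribution. It would give each weight an expectation of at least 3/2, contradicting Theorem 1. The weights use a fact that the tail bound discards: $p(Q)$ is determined before the validation examples are inspected.

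### 5.3 Keeping Fewer or More Terms

Keeping a single passing set in (1) gives the Littlestone–Warmuth bound. Keeping the supersets of R of one size gave Theorem 2. Now keep the supersets of all sizes in W, and use the identity $\binom mq\binom qr=\binom mr\binom{m-r}{q-r}$. On the same event $S<1/\delta$, every retained set satisfies

$$\frac\delta w\sum_{q\in W,\ q\ge r}\binom qr\binom mr^{-1}\frac{1}{\bigl(1-E_D(g^*)\bigr)^{m-q}}<1.\tag{3}$$

This contains Theorem 4 of Campi and Garatti (2023), the result that Paccagnan and Tirlea (2026) reprove. To state it, let c be a measurable map taking each finite multiset U to a sub-multiset $c(U)$, such that

$$c(U)\subseteq V\subseteq U\ \Longrightarrow\ c(V)=c(U).\tag{4}$$

Say that a point z *changes* U if $c(c(U)+z)\ne c(U)$, where $+z$ adds one copy of z.

**Theorem 4** *Fix $\delta\in(0,1)$. Let C be a multiset of m i.i.d. points, and let $\phi$ be the probability, given C, that a fresh point changes C. Set $\varepsilon_m=1$. For $r<m$, let $\varepsilon_r$ be the solution in $(0,1)$ of*

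$$\frac\delta m\sum_{q=r}^{m-1}\binom qr\binom mr^{-1}\frac{1}{(1-\varepsilon)^{m-q}}=1.\tag{5}$$

*Then $\phi\le\varepsilon_{|c(C)|}$ with probability at least $1-\delta$.*

**Proof** Give every point the label 0. Let $g(Q)$ predict 1 on exactly those points that change the multiset indexed by Q. Then $g^*=g(\{1,\dots,m\})$ has error $\phi$.

Let R index a copy of $c(C)$. By (4), every superset of R has compression $c(C)$, and so represents $g^*$. Also by (4), no example outside R changes C. Hence R is a retained set for $g^*$.

Apply (3) with $W=\{0,\dots,m-1\}$. If $r<m$, the left side of (5) is less than one at $\varepsilon=\phi$. It increases continuously from at most $\delta$ to infinity as $\varepsilon$ goes from zero to one, so $\phi<\varepsilon_r$. If $r=m$, there is nothing to prove. ■

### 5.4 Comparison of Proofs

Relative to Bax's argument, the proof of Theorem 2 keeps the superset count and one use of Markov's inequality. It drops the error threshold, the intermediate bounds for fixed k and fixed q, and the union bound over q. It also needs no additional step for data-dependent r.

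Paccagnan and Tirlea prove Theorem 4 in five steps:

1. Split the failure event according to the compression size.
2. Use exchangeability to pass to a triangular array of probabilities, indexed by compression size and sample size.
3. Prove one inequality along the rows and another along the columns.
4. Combine these inequalities with (5).
5. Remove a provisional assumption that the distribution has no atoms.

Calafiore (2027) reaches order-dependent rules through a further reduction. The proof here has no split by size, no array, and no symmetry argument, so atoms and order require no separate treatment. It also needs no analogue of (4), because it uses retained sets only for the observed sample.

## 6. Discussion

The bounds above count every training error as a retained example. Bax (2008) proposed treating training errors separately, and Hanneke and Kontorovich (2021) give bounds of that kind. Weights offer another approach. If $g(Q)$ makes $t(Q)$ mistakes outside Q, then for any fixed $\lambda\in(0,1)$,

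$$\frac{\lambda^{t(Q)}}{\bigl(1-(1-\lambda)E_D(g(Q))\bigr)^{m-|Q|}}$$

has expectation one, by the conditioning used for Theorem 1. It can therefore replace $s(Q)$ in (1). We have not compared the resulting bounds with the existing ones.

Another question concerns training methods with more structure. Calafiore (2026) obtains exact worst-case failure probabilities for rules with the structure of LP-type problems, and these can be smaller than the bound in Theorem 3. It would be interesting to know whether weights that use this structure give a similarly short proof of his result.
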